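# Underidentified Linear Structural Equation Models Need Not Have an Identified Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to test a linear structural equation model (SEM) is to identify its parameters and substitute the estimands into the remaining equations. When the model is underidentified, one would like first to replace it by an identified model with the same equality constraints. In this paper, we ask whether such a replacement always exists. We show that it does for a recursive SEM in which each directed path has at most one coefficient without a rational estimand, provided the new parameters need not be path coefficients. In general it does not. We give a nonrecursive diagram on 24 variables, and a recursive diagram whose directed paths have at most two edges, neither of which has the same equality constraints as any generically identifiable path diagram. For the recursive diagram, every rational parametrization with the same equality constraints has at least two real solutions at almost every parameter value, and also imposes an inequality constraint.

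## Introduction

The missing edges of a linear SEM impose polynomial equations on the covariance matrix, and these equations allow data to refute the model. (Chen, Tian, and Pearl 2014) discover them by overidentification: a set of coefficients is identified from some of the model's assumptions, and further assumptions involving those coefficients become tests. Their algorithm accepts underidentified models, but each constraint it returns comes from a part of the model that has been identified.

An unidentified part can carry constraints too, and one may hope to reach them by changing the parameters. A model with the same equality constraints serves equally well for testing those constraints. If that model is identified, substitution yields a complete list. This suggests the following question. *Are the equality constraints of an underidentified SEM always those of some identified model?*

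The evidence so far points to a positive answer. (van Ommen and Mooij 2017) showed that a diagram with infinitely many solutions for its parameters has the same equality constraints as one with finitely many. Their classification also shows that every recursive diagram on four variables has an identified equivalent. What remains is to remove a finite ambiguity in general.

We show that this can be impossible, and we locate the point at which the difficulty begins. A recursive model has an identified reparametrization whenever no directed path contains two unidentified coefficients (Theorem 1). On the other hand, a nonrecursive diagram on 24 variables is equivalent to no generically identifiable diagram (Theorem 2). Recursive diagrams whose directed paths have at most two edges can encode any list of rational functions over $\mathbb Q$ (Theorem 3). One such diagram has no identified rational reparametrization at all, and every rational reparametrization of it imposes an inequality (Theorem 4).

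## Related Work

The method of (Chen, Tian, and Pearl 2014) builds on the half-trek criterion of (Foygel, Draisma, and Drton 2012) and was extended by (Chen, Kumor, and Bareinboim 2017). The closest work to ours is (van Ommen and Mooij 2017), which introduced algebraic equivalence and gave a complete list of constraints for half-trek identifiable diagrams. It also exhibited a diagram with an inequality constraint, which disappears on passing to an equivalent diagram. Constraints and equivalence were studied further by (Drton, Robeva, and Weihs 2020) and (van Ommen 2024), and rational identifiability of a given diagram by (Hollering, Misra, and Sturma 2026). For compartment models, the existence of identifiable reparametrizations by scaling was studied by (Meshkat and Sullivant 2014; Baaijens and Draisma 2016).

In geometric terms, we ask whether the variety of an SEM is rational. The obstructions we use are classical. They come from Noether's problem (Lenstra 1974; Saltman 1984; Garibaldi, Merkurjev, and Serre 2003) and from real cubic surfaces (Segre 1951). Our contribution is to realize them in path diagrams. Other borrowed ideas are credited where they are used.

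## Preliminaries

A path diagram $G$ represents the equations $X=\Lambda^TX+\epsilon$ over observed variables. The coefficient $\lambda_{uv}$ is free if $u\to v$ is an edge and zero otherwise. The entry $\omega_{uv}$ of $\Omega=\mathrm{Cov}(\epsilon)$ is free if $u=v$ or $u\leftrightarrow v$, and zero otherwise. Nodes joined by a bidirected edge are *siblings*, and $G$ is *recursive* if it has no directed cycle. We do not standardize the variables. The covariance matrix $\Sigma$ is determined by

$$\Omega=(I-\Lambda)^T\,\Sigma\,(I-\Lambda). \tag{1}$$

Real parameters are *admissible* if $I-\Lambda$ is invertible and $\Omega$ is positive definite. The diagram is *generically identifiable* if almost every admissible value is the only one with its covariance matrix.

We treat the parameters as indeterminates. Let $F_G$ be the field of rational functions in them over $\mathbb Q$, and let $K_G$ be the subfield generated by the entries of $\Sigma$. An element of $F_G$ is *identified* if it lies in $K_G$, that is, if it has a rational estimand. An *equality constraint* is a polynomial that vanishes on all covariance matrices of the model. The complex zeros of these polynomials form an irreducible variety $M_G$, whose function field over $\mathbb Q$ is $K_G$. Diagrams with the same equality constraints are *algebraically equivalent*.

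**Definition 1.** *A* reparametrization *of $G$ is a symmetric matrix $\psi(\theta)$ of rational functions of $\theta=(\theta_1,\dots,\theta_m)$, with real coefficients, that satisfies exactly the equality constraints of $G$. Its* degree *is the number of complex solutions of $\psi(\theta)=\Sigma$ for generic $\Sigma\in M_G$. It is* identified *if its degree is one. It is* ambiguous *if for almost every real $\theta$ there is a real $\theta'\ne\theta$ with $\psi(\theta')=\psi(\theta)$.*

The degree equals $[k(\theta):k(\psi)]$ for any field $k\subseteq\mathbb C$ containing the coefficients of $\psi$. Every diagram algebraically equivalent to $G$, including $G$ itself, gives a reparametrization with coefficients in $\mathbb Q$. The definition also covers models with latent variables or tied parameters.

**Lemma 1.** *A reparametrization of even or infinite degree is ambiguous. If it is given by a path diagram, that diagram is not generically identifiable.*

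*Proof.* If the degree is infinite, the Jacobian has constant rank less than $m$ near almost every real $\theta$, so the level set through $\theta$ has positive dimension. If the degree is even, the nonreal solutions of $\psi(\theta')=\psi(\theta)$ occur in conjugate pairs. For almost every real $\theta$, the number of real solutions is therefore even and positive. For a path diagram we may count only solutions with $I-\Lambda'$ invertible, and (1) shows that $\Omega'$ is positive definite whenever $\Sigma$ is. □

With latent variables, the second solution may be improper, for example by having a negative variance.

Theorem 2 and Corollary 1 use the following standard facts about the Brauer group $\mathrm{Br}(L)$ of a field (Gille and Szamuely 2006; Colliot-Thélène and Skorobogatov 2021). All fields are finitely generated over $k=\mathbb Q$ or $\mathbb C$. A class is *unramified* if its residue vanishes at every discrete valuation that is trivial on $k$.

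1. A purely transcendental extension induces an isomorphism between the groups of unramified classes. In particular, those of $k(\theta)$ form a copy of $\mathrm{Br}(k)$, which is zero for $k=\mathbb C$.
2. Unramified classes remain unramified in field extensions. A class that vanishes in an extension of degree $d$ is killed by $d$.
3. The quaternion class $(\Delta,2)$ is killed by two. For a nonsquare $\Delta\in L$, it vanishes exactly when $2$ is a norm from $L(\sqrt\Delta)$. Its residue at a valuation $\nu$ trivial on $k$ is $2^{\nu(\Delta)}$ modulo squares in the residue field.

## Obtaining Constraints via Reparametrization

Consider the diagram with edges $h\to w_i$ and $h\leftrightarrow w_i$ for $i=1,\dots,4$, carrying parameters $\lambda_i$ and $\omega_i$. Replacing every $\omega_i$ by $-\omega_i$ and every $\lambda_i$ by $\lambda_i+2\omega_i/\omega_{hh}$ leaves $\Sigma$ unchanged. No coefficient is identified, so none is overidentified.

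However, the covariance of $w_i$ and $w_j$ given $h$ is $s_{ij}=-\omega_i\omega_j/\omega_{hh}$ for $i\ne j$. Take as new parameters the five observed variances, the four covariances $\sigma_{hw_i}$, the quantity $c=-\omega_1^2/\omega_{hh}$, and the three ratios $\rho_i=\omega_i/\omega_1$ with $i>1$. Then $s_{ij}=c\rho_i\rho_j$, where $\rho_1=1$, and all the new parameters are identified. The two tetrad constraints of the model now arise by overidentification:

$$\rho_2=\frac{s_{23}}{s_{13}}=\frac{s_{24}}{s_{14}},\qquad \rho_3=\frac{s_{23}}{s_{12}}=\frac{s_{34}}{s_{14}}.$$

In general, an identified reparametrization has estimands $\theta=\iota(\Sigma)$ and gives the constraints $\Sigma=\psi(\iota(\Sigma))$. Wherever they are defined, these imply all the equality constraints of $G$.

The example succeeds because its covariances are quadratic in the unidentified parameters. The proof of the next lemma combines the linearity of the fibers of a Gauss map (Griffiths and Harris 1979) with the linearity of the derivative of a quadratic map. The same combination underlies the stress arguments of (Gortler, Healy, and Thurston 2010).

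**Lemma 2.** *Let $k$ be a field of characteristic zero, and let $q=(q_1,\dots,q_N)$ be polynomials of degree at most two over $k$ in $x=(x_1,\dots,x_m)$. Then $k(q)$ is purely transcendental over $k$.*

*Proof.* Let the Jacobian $J(x)$ of $q$ have rank $d$. Choose a nonzero $d\times d$ minor, and fix the other $m-d$ variables at values in $k$ that keep it nonzero. The prime ideal of relations among the $q_i$ can only grow, and its dimension remains $d$, so it is unchanged. We may therefore assume that $m=d$. Then $F=k(x)$ is a finite extension of $K=k(q)$.

All derivations below vanish on $k$. The column space of $J$ consists of the vectors $\partial q$, where $\partial$ is a derivation of $F$. The derivations of $K$ extend uniquely to $F$ and span those of $F$, so this space has a basis in $K^N$. Let $T$ be the matrix in reduced row echelon form whose rows are a basis of the left kernel of $J$. Its entries lie in $K$, and

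$$T\,\partial q=0\quad\text{for every derivation }\partial\text{ of }F. \tag{2}$$

Put $b=Tq$ and $E=k(T,b)\subseteq K$. Let $e$ be the common transcendence degree of $F$ and $K$ over $E$.

Call a derivation $\partial$ of $F$ *vertical* if $(\partial T)J=0$. The rows of $\partial T$ then lie in the row space of $T$ and vanish in its pivot columns. Hence $\partial T=0$, and $\partial b=0$ by (2). Vertical derivations thus vanish on $E$, and so they form a space of dimension at most $e$ over $F$.

First, $x'=x$ solves $TJ(x')=0$. Since $q$ is quadratic, this is a system of affine-linear equations over $E$. Write a solution in $F^m$ of the associated homogeneous system as $\partial x$. Applying $\partial$ to $TJ(x)=0$ shows that $\partial$ is vertical. The system therefore has at most $e$ free variables, and $F=E(x)$ is generated over $E$ by at most $e$ elements.

Second, by (2), $y=q$ solves the affine-linear system over $E$

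$$Ty=b,\qquad (\delta T)y=\delta b\quad\text{for all derivations }\delta\text{ of }E.$$

Here we use that each $\delta$ extends to $F$. A homogeneous solution in $F^N$ lies in the kernel of $T$, so it has the form $\partial q$. Any derivation $\partial'$ of $F$ restricts on $E$ to an $F$-linear combination of derivations of $E$. Hence $(\partial'T)\partial q=0$. Differentiating (2), and applying (2) to the commutator of $\partial$ and $\partial'$, gives

$$(\partial T)\,\partial'q=-T\partial\partial'q=-T\partial'\partial q=(\partial'T)\,\partial q=0.$$

So $\partial$ is vertical, and $K=E(q)$ is also generated over $E$ by at most $e$ elements.

Both $F$ and $K$ are therefore purely transcendental of degree $e$ over $E$. It follows that $K$ is isomorphic to $F=k(x)$ over $k$. □

**Theorem 1.** *If $G$ is recursive and no directed path contains two edges with unidentified coefficients, then $G$ has an identified reparametrization.*

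*Proof.* Let $A$ be the set of nodes all of whose incoming coefficients are identified. By (1), $\omega_{uv}$ is identified when $u,v\in A$. Let $k\subseteq K_G$ be generated by these entries and the identified coefficients. It is purely transcendental over $\mathbb Q$, since it is generated by a subset of the parameters.

Each entry of $\Sigma$ is a sum of terms $p\,\omega_{uv}\,p'$, where $p$ and $p'$ are products of coefficients along directed paths starting at $u$ and $v$. Each product contains at most one unidentified coefficient. If $p$ contains one, then $u\in A$, since otherwise the path could be extended backward to contain two. The same holds for $p'$ and $v$. Thus, if both products contain one, then $\omega_{uv}\in k$.

Every term consequently has degree at most two in the parameters outside $k$. By Lemma 2, $K_G=\mathbb Q(\theta)$ for algebraically independent $\theta_1,\dots,\theta_m$. Writing $\Sigma$ in terms of $\theta$ gives the reparametrization. □

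The hypothesis can be certified by running any sound algorithm for rational identification and inspecting the edges it leaves unresolved. The resulting reparametrization is not claimed to be a path diagram.

## Models with No Identified Equivalent

### A Nonrecursive Example

Let $G_{24}$ have the integers modulo 24 as its nodes. Draw $v\leftrightarrow v+1$ for every $v$, and draw $u\to v$ whenever $u\neq v$ and $u\equiv v \pmod 3$. The model consists of three systems of eight simultaneous equations, with errors correlated around a single cycle.

We show that the data determine the equations up to a cyclic relabeling of order eight. We then apply the unramified class that obstructs Noether's problem for this group over $\mathbb Q$, following Serre's method in (Garibaldi, Merkurjev, and Serre 2003).

**Theorem 2.** *Every reparametrization of $G_{24}$ with coefficients in $\mathbb Q$ has even or infinite degree. In particular, no generically identifiable path diagram, recursive or not, is algebraically equivalent to $G_{24}$.*

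*Proof.* Write $F$ and $K$ for the two fields of $G_{24}$, and $a,b,c$ for the residue classes $0,1,2$ modulo 3. The matrix $Q=I-\Lambda$ has diagonal blocks $Q_a,Q_b,Q_c$. Rescale each column so that its first entry within the block is one, and rescale $\Omega$ to preserve $\Omega=Q^T\Sigma Q$. This change of parameters is inverted by dividing each column by its diagonal entry.

Let $\gamma$ replace column $v$ of $Q$ by column $v+3$, and $\omega_{uv}$ by $\omega_{u+3,v+3}$. It permutes the new parameters, has order eight, and fixes $\Sigma$.

The powers of $\gamma$ account for all generic solutions. Indeed,

$$\Sigma_{aa}^{-1}\Sigma_{ab}\Sigma_{bb}^{-1}\Sigma_{ba}=Q_a\left(\Omega_{aa}^{-1}\Omega_{ab}\Omega_{bb}^{-1}\Omega_{ba}\right)Q_a^{-1},$$

and the middle factor is diagonal with distinct entries. Any other solution therefore has $Q_a'=Q_a\Pi$ for a permutation matrix $\Pi$. The block $\Omega'_{ab}=\Pi^T\Omega_{ab}Q_b^{-1}Q'_b$ must be diagonal, which forces $Q_b'=Q_b\Pi$ under our normalization. Likewise $Q_c'=Q_c\Pi$. Finally, $\Omega_{ca}$ has the pattern of a cyclic shift, and $\Pi^T\Omega_{ca}\Pi$ must have the same pattern. So $\Pi$ commutes with the shift and is one of its eight powers. Hence $K$ is the fixed field of $\gamma$.

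Let $K(\sqrt\Delta)$ be the fixed field of $\gamma^2$, and put $\alpha=(\Delta,2)\in\mathrm{Br}(K)$. If $\alpha=0$, then $2=\beta\,\gamma(\beta)$ for some $\beta\in F$. Assign to each polynomial in the new parameters the least 2-adic valuation of its coefficients. This extends to an integer valuation of $F$ that is invariant under $\gamma$. It is even on $\beta\,\gamma(\beta)$ and equals one on $2$. Hence $\alpha\ne0$.

Now suppose that $L=\mathbb Q(\theta)$ is an extension of $K$ of odd degree. Then $FL/L$ is cyclic of degree eight. Let $\nu$ be a discrete valuation of $L$ that is trivial on $\mathbb Q$. If $\nu(\Delta)$ is odd, the quadratic subextension ramifies, so the inertia group is the whole cyclic group. The extension is then totally and tamely ramified, and this group embeds in the roots of unity of the residue field. That field therefore contains a primitive eighth root of unity, and so contains $\sqrt2$. By Fact 3, $\alpha$ is unramified over $L$.

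By Fact 1, $\alpha$ agrees over $L$ with some $\alpha_0\in\mathrm{Br}(\mathbb Q)$, and $2\alpha_0=0$. In $\mathrm{Br}(K)$, the difference $\alpha-\alpha_0$ is killed by two and by the odd number $[L:K]$, so it is zero. But $\alpha$ vanishes over $F$, which contains $\sqrt\Delta$ and is purely transcendental over $\mathbb Q$. Thus $\alpha_0=0$ and $\alpha=0$, a contradiction. The last statement follows from Lemma 1. □

### Encoding Rational Functions in Recursive Diagrams

The preceding example uses feedback to exchange equations. For recursive diagrams we instead hide a set of parameters and add variables that reveal chosen functions of them.

**Definition 2.** *A list $g$ of elements of $\mathbb Q(a)$* encodes *a list $f$ of elements of $\mathbb Q(\xi)$ if there is an invertible rational change of variables $a\leftrightarrow(\xi,\tau)$ over $\mathbb Q$ under which $\mathbb Q(g)=\mathbb Q(f,\tau)$.*

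In other words, $g$ reveals $f$ and some additional free parameters $\tau$, and nothing else. The relation is transitive.

The next two lemmas adapt randomized encodings from cryptography. We use the matrix products of (Ben-Or and Cleve 1992), the randomization of (Kilian 1988), and additive masks as in (Applebaum, Ishai, and Kushilevitz 2006). Call a polynomial *multi-affine* if it has integer coefficients and degree at most one in each variable.

**Lemma 3.** *Every finite list of rational functions over $\mathbb Q$ is encoded by a list of multi-affine polynomials.*

*Proof.* Write $f_i=p_i/p_0$ with integer polynomials $p_i$. With a new variable $s$, the list $(sp_0,sp_1,\dots)$ encodes $f$, by taking $\tau=sp_0$. It remains to encode each integer polynomial $p$ in this list, using fresh variables for each.

Let $d\ge1$ bound the degree of $p$. We use upper triangular matrices with unit diagonal, indexed by $0,\dots,d$. Let $E_{ij}(c)$ be the identity with $c$ added in position $(i,j)$. For $j\ge1$, the commutator of $E_{0j}(b)$ and $E_{j,j+1}(c)$ is $E_{0,j+1}(bc)$. Also, $E_{0d}(b)E_{0d}(c)=E_{0d}(b+c)$. Padding each term of $p$ with ones to make $d$ factors, we obtain

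$$E_{0d}(p)=M_1\cdots M_n,$$

where each $M_i$ is some $E_{j,j+1}(c)$ with $c$ an integer or an integer multiple of a variable.

Let $R_0=R_n=I$, and let $R_1,\dots,R_{n-1}$ have new variables above the diagonal. Put $N_i=R_{i-1}^{-1}M_iR_i$. The entries of $R_{i-1}^{-1}$ are signed sums over increasing sequences of indices, so they are multi-affine. The three factors of $N_i$ have disjoint sets of variables, so its entries are multi-affine as well.

Let $\tau$ list the entries of $N_1,\dots,N_{n-1}$ above the diagonal. The recursion $R_i=M_i^{-1}R_{i-1}N_i$ shows that $\tau$ can replace the new variables. Since $N_1\cdots N_n=E_{0d}(p)$, the entries of all the $N_i$ generate $\mathbb Q(p,\tau)$. □

**Definition 3.** *A* network *is a directed acyclic graph with a separate variable $a_{ij}$ on each arc $i\to j$. For a node set $U$ and distinct $s,t\in U$, the* path sum *$\pi_U(s,t)$ is the sum, over directed paths from $s$ to $t$ inside $U$, of the product of their arc variables.*

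**Lemma 4.** *Every finite list of multi-affine polynomials in $x_1,\dots,x_m$, with $m\geq1$, is encoded by a list of path sums in one network.*

*Proof.* Write each polynomial as $p=\sum_{j\in J_+}\mu_j-\sum_{j\in J_-}\mu_j$. Here $J_+$ and $J_-$ are disjoint, and the $\mu_j$ are squarefree monomials with coefficient one, with repetition allowed. Using fresh variables $y_0$ and $y_j$, replace $p$ by

$$\tau_j=\mu_j+y_j,\qquad \tau_0=y_0+\sum_{j\in J_-}y_j,\qquad y_0+\sum_{j\in J_+}y_j .$$

The $\tau$'s can replace the $y$'s as variables, and the last expression equals $\tau_0+\sum_{J_+}\tau_j-\sum_{J_-}\tau_j-p$. So the new list encodes the old one.

Start a network with nodes $0,\dots,m$. A *route* is a path of two arcs through a new middle node, and its weight is the product of its two arc variables. For each $i=1,\dots,m$, add two routes from $i-1$ to $i$, and name their weights $e_i$ and $e_ix_i$. For each variable $y$, add a route from $0$ to $m$, and name its weight $ey$, where $e=e_1\cdots e_m$. The first arc variables of the routes, together with the $e_i$, $x_i$ and $y$, form an invertible change of the arc variables.

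Each first arc variable and each $e_i$ is a path sum. We obtain $e(\mu_j+y_j)$ from the nodes $0,\dots,m$, the appropriate middle node for each $i$, and the middle node of $y_j$. We obtain $e$ times a sum of $y$'s from $0$, $m$ and the corresponding middle nodes. These path sums together encode the new list. □

Algorithm 1 turns a network into a recursive diagram. Its base hides the arc variables, and each pass through the loop reveals one path sum.

> **Algorithm 1** Build Diagram
>
> **Input:** a network and a list of path sums
>
> **Initialize:**
> - For each network node $i$, create nodes $h_i,w_i$ and the edge $h_i\leftrightarrow w_i$.
> - For each arc $i\to j$, draw $h_i\to w_j$ and $h_i\leftrightarrow w_j$.
> - Make all the $w_i$ siblings. Let $V_0$ be the set of all $h_i$ and $w_i$.
>
> **For each** path sum $\pi_U(s,t)$:
> - Let $V$ be the current node set, $P=\{h_i:i\in U\}$ and $W=\{w_i:i\in U\}$.
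> - Add a node $r$ with parents $V_0\setminus\{w_s,w_t\}$ and siblings $(V\setminus P)\cup\{h_t\}$.
> - Add $|V_0|$ nodes $u$, each with parents $P$, and with siblings $V\setminus W$ and one another.

The directed edges run from an $h$ to a $w$, or from $V_0$ to a node with no children. Every directed path therefore has at most two edges.

**Lemma 5.** *The covariances of the diagram built by Algorithm 1 encode the list $\pi$ of path sums. Moreover, $\Sigma=\Psi(\pi,\tau)$ for a polynomial map $\Psi$ such that, for every real vector $p$, the matrix $\Psi(p,\tau)$ is positive definite on a nonempty open set of real $\tau$.*

*Proof.* In the base, put $d_i=\omega_{h_iw_i}$ and $a_{ij}=-\omega_{h_iw_j}/d_i$. The nonzero covariances are

$$\sigma_{h_ih_i}=\omega_{h_ih_i},\qquad \sigma_{h_iw_i}=d_i,\qquad \sigma_{h_iw_j}=\lambda_{h_iw_j}\omega_{h_ih_i}-d_ia_{ij}\quad(i\to j),$$

together with the $\sigma_{w_iw_j}$. These covariances and the $a_{ij}$ determine $\Lambda$, and hence $\Omega$, rationally. They are as numerous as the parameters, so they form a new system of variables. Thus the base encodes the empty list.

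Consider one pass, for the path sum $\pi_0=\pi_U(s,t)$. Let $F,K$ be the fields before the pass and $F',K'$ those after it. The covariances on $V$ do not change, since no directed edge is added into $V$. It suffices to find $\tau$, algebraically independent over $F$, such that $F'=F(\tau)$ and $K'=K(\pi_0,\tau)$.

Put $c_t=1$ and $c_i=\pi_U(i,t)$ for the other $i\in U$. Let $\eta=\sum_{j\in U}c_j\epsilon_{w_j}$. For $i\in U$,

$$\mathrm{Cov}(X_{h_i},\eta)=d_i\Big(c_i-\sum_{j\in U:\,i\to j}a_{ij}c_j\Big).$$

This is zero for $i\neq t$, by splitting paths at their first arc. It is $d_t$ for $i=t$, by acyclicity. Consequently,

$$\zeta=\epsilon_r+\kappa\eta,\qquad \kappa=-\omega_{h_tr}/d_t,$$

is uncorrelated with every variable in $P$. It is also uncorrelated with each new $\epsilon_u$, since $u$ has no sibling in $W\cup\{r\}$. Hence it is uncorrelated with each new $X_u$.

Expand $\zeta=X_r+\sum_{v\in V_0}z_vX_v$. We have shown that

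$$\sigma_{rv'}=-\sum_{v\in V_0}z_v\sigma_{vv'}\quad\text{whenever }v'\in P\text{ or }v'\text{ is a new node }u. \tag{3}$$

Since $w_s$ and $w_t$ are not parents of $r$, we have $z_{w_t}=\kappa$ and $z_{w_s}=\kappa\pi_0$. For every other $v\in V_0$, we have $z_v=\kappa\eta_v-\lambda_{vr}$, where $\eta_v\in F$ is the coefficient of $X_v$ in $\eta$.

Let $\tau$ consist of two groups:

1. $z_v$ for $v\in V_0\setminus\{w_s\}$, $\sigma_{vr}$ for $v\in V\setminus P$, and $\sigma_{rr}$;
2. $\sigma_{vu}$ for $v\in V$ and new $u$, and the variances and covariances of the new $u$.

The first group is as numerous as the parameters introduced with $r$. The second is as numerous as those introduced with the $u$, since each $u$ has $|U|$ parents and $|V|-|U|$ siblings in $V$.

From $F$ and $\tau$ we recover $\kappa$, all of $z$, and all the $\lambda_{vr}$. Equation (3) then gives the remaining covariances. The coefficients into each $u$ solve

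$$\sum_{i\in U}\omega_{h_iw_j}\lambda_{h_iu}=\mathrm{Cov}(\epsilon_{w_j},X_u),\qquad j\in U.$$

The right side is an $F$-linear combination of the $\sigma_{vu}$. In a topological order of the network, the matrix on the left is triangular with diagonal entries $d_i$. So we recover $\Lambda$, and then $\Omega$ by (1). Thus $F'=F(\tau)$, and the count shows that $\tau$ is algebraically independent over $F$.

Equation (3) and $z_{w_s}=\pi_0z_{w_t}$ give $K'\subseteq K(\pi_0,\tau)$. Conversely, the square matrix $(\sigma_{vu})$, with $v\in V_0$ and $u$ new, has algebraically independent entries and is invertible. So (3) identifies $z$, and with it $\pi_0=z_{w_s}/z_{w_t}$. Hence $K'=K(\pi_0,\tau)$.

Finally, these formulas express $\Sigma$ polynomially in the path sums and the accumulated $\tau$. Every variance is a coordinate of $\tau$, and the off-diagonal entries involve no variances except those of the $h_i$. The block of the $h_i$ is diagonal. Taking their variances positive and all other variances sufficiently large makes the matrix positive definite. □

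Each node $u$ has $|U|$ parents and $|U|+1$ instruments, namely the errors of $W\cup\{r\}$. If the coefficients defining those errors were identified, the extra equation would be an overidentifying constraint of the form used by (Chen, Tian, and Pearl 2014). Here these equations instead reveal one function of the hidden parameters.

**Theorem 3.** *Every finite list of rational functions over $\mathbb Q$ is encoded by the covariances of a recursive diagram whose directed paths have at most two edges.*

*Proof.* Apply Lemmas 3, 4 and 5 in turn. □

### A Recursive Example

We now encode a cubic surface whose real points form two components. The use of such surfaces to disprove rationality goes back to (Segre 1951).

**Theorem 4.** *There is a recursive diagram $G$ of degree two, whose directed paths have at most two edges, such that every reparametrization $\psi$ of $G$ satisfies the following:*

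*(i) The matrices $\psi(\theta)$ with real $\theta$ omit a set of positive definite matrices that has full dimension in $M_G$.*

*(ii) The degree of $\psi$ is even or infinite, and $\psi$ is ambiguous.*

*In particular, no generically identifiable path diagram, recursive or not, is algebraically equivalent to $G$.*

*Proof.* Put $\rho=\xi_1^2+\xi_2^2$, and define $x,y,z\in\mathbb Q(\xi_1,\xi_2)$ by

$$x=\rho+\frac1\rho,\qquad y+iz=\frac{(\rho^2-1)(\rho+i)(\xi_1+i\xi_2)}{\rho^2}.$$

Taking squared moduli gives

$$y^2+z^2=x^3-4x. \tag{4}$$

We have $\rho^2-x\rho+1=0$, and $\xi_1,\xi_2$ are rational in $\rho,y,z$. So $\mathbb Q(\xi)$ has degree at most two over $\mathbb Q(x,y,z)$, which is therefore the function field of the irreducible surface $S$ defined by (4).

Let $G$ be the diagram given by Theorem 3 for $(x,y,z)$. Its degree is at most two, and $M_G$ is birational over $\mathbb Q$ to the product of $S$ with an affine space. Fix estimands for $x,y,z$, and let $O$ be the set of real points of $M_G$ at which their denominators are nonzero. By (4), $O$ is the disjoint union of

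$$O_1=\{-2\le x\le0\}\qquad\text{and}\qquad O_2=\{x\ge2\}.$$

The real points of $S$ over either interval contain a two-dimensional piece, so they are Zariski dense in $S$. The path sums are rational functions of $(x,y,z)$ and the additional variables of Lemmas 3 and 4. At any real point where they are defined, Lemma 5 gives an open set of values of the remaining variables for which $\Sigma$ is positive definite. Thus the positive definite matrices in each of $O_1$ and $O_2$ are Zariski dense in $M_G$. These sets are semialgebraic, so they have full dimension.

Let $\theta,\theta'$ be real, with $\psi(\theta),\psi(\theta')\in O$. On the line through $\theta$ and $\theta'$, the function $x\circ\psi$ is a real rational function of one variable. It extends to a continuous map from the line to the circle $\mathbb R\cup\{\infty\}$. At all but finitely many points, and hence at all points, its value lies in $[-2,0]\cup[2,\infty]$. These are disjoint closed arcs, so the connected image lies in one of them. Therefore $\psi$ omits either $O_1$ or $O_2$, which proves (i).

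If the degree of $\psi$ is finite, choose a generic point of the omitted set. Its preimages are all nonreal and occur in conjugate pairs, so the degree is even. Lemma 1 gives (ii) and the last statement. Applying (ii) to $G$ itself shows that its degree is exactly two. □

Thus the hypothesis of Theorem 1 cannot be relaxed to allow two unidentified coefficients on a path. Part (i) also rules out a weaker form of identification, in which $\psi$ has redundant parameters and real rational estimands $\iota$ merely select one solution. An identity $\Sigma=\psi(\iota(\Sigma))$ on $M_G$ would make $\psi$ reach both $O_1$ and $O_2$.

Counted over the complex numbers, the unavoidable ambiguity can be arbitrarily large.

**Corollary 1.** *For every prime $\ell$, there is a recursive diagram whose directed paths have at most two edges and whose reparametrizations all have degree infinite or divisible by $\ell$.*

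*Proof.* (Saltman 1984) constructed a finite $\ell$-group $\Gamma$ such that the fixed field $\mathbb C(\xi)^\Gamma$ of its regular permutation action has a nonzero unramified class $\alpha$. This class vanishes over $\mathbb C(\xi)$, so its order is a power of $\ell$, by Facts 1 and 2.

Apply Theorem 3 to generators of $\mathbb Q(\xi)^\Gamma$. The complex function field of $M_G$ is then $\mathbb C(\xi)^\Gamma(\tau)$, over which $\alpha$ remains nonzero and unramified. A reparametrization of finite degree $d$ gives an extension $\mathbb C(\theta)$ of degree $d$, in which $\alpha$ vanishes. Hence $d\alpha=0$, and $\ell$ divides $d$. □

## Conclusion

In this paper, we asked whether the equality constraints of an underidentified SEM are always those of an identified model. For recursive models with at most one unidentified coefficient on each directed path, a change of parameters suffices. With two, every rational parametrization of the same constraints can be ambiguous and impose an inequality. A complete method for listing testable implications therefore cannot proceed in general by passing to an identified equivalent. Our recursive examples are very large, and the smallest number of variables at which the phenomenon occurs remains open.
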